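# Thinking It Through: Depth of Reasoning and the Limits of Disclosure in Fund Runs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Private signals help reasoning-based AI investors coordinate, but they leave inefficient runs. We ask how far this remedy can be improved in a mutual fund redemption game with $A$ active investors. An informed regulator commits to arbitrary private messages, investors perform $k$ rounds of iterated dominance, and any remaining indeterminacy is resolved in favor of redeeming. Under a uniform prior, the efficient outcome is attainable whenever staying is dominant on an interval of fundamentals of length $d>0$. The depth required is $\log_2\log_2(2/d)$, up to an additive term bounded in terms of the fund's return and the share of active investors. Under regular priors for which even unlimited reasoning leaves runs, the extra fragility at depth $k$ has exact order $e^{-\kappa k/A}/\min\{k,A\}$, with $\kappa$ explicit. This bound holds uniformly in $k$ and $A$, and no disclosure policy can beat it.

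**Keywords:** artificial intelligence; financial stability; information design; bounded reasoning; coordination games.

**JEL classifications:** C72, D82, D83, G01, G23.

## I. Introduction

Anand, Kazinnik, Leonello, and Panetti (2026) place large language models (LLMs) in a mutual fund redemption game. They find that identically prompted investors reach different, internally consistent beliefs about one another. Giving each investor a noisy private signal largely removes this disagreement, and decisions then follow the global games threshold.

Two difficulties remain. The global games threshold is inefficient, so sound funds still suffer runs. Moreover, the argument that makes it unique iterates on beliefs indefinitely, whereas an AI investor reasons for finitely many steps. How much better could other signals do, and how much reasoning would they require?

We answer by optimizing over all information structures. An investor of depth $k$ may hold any belief that survives $k$ rounds of iterated dominance, and a policy is judged by the worst such beliefs. We obtain three results.

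First, in the calibration of Anand et al., the inefficiency can be removed entirely. Three messages and two rounds of reasoning implement the efficient outcome. One round is not enough.

Second, under their uniform prior, efficiency is attainable for all parameters at which staying is dominant on an interval of fundamentals of length $d>0$. With the return and the share of active investors fixed, the least depth is $\log_2\log_2(2/d)+O(1)$. Reasoning requirements therefore grow very slowly as illiquidity eliminates the dominance region.

Third, we consider regular priors under which some inefficient runs survive unlimited reasoning. Here finite depth always has a cost. For the best policy, that cost is within constant factors of

$$\frac{e^{-\kappa k/A}}{\min\{k,A\}},$$

where $A$ is the number of active investors and $\kappa$ solves one explicit equation. Additional reasoning pays off at rate $1/k$ until depth is comparable to the number of investors, and exponentially after that. The same order governs fully rational investors when the regulator is restricted to symmetric policies with $k$ messages.

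The lower bound has two sources. Investors who are persuaded in the same round cannot count on each other, and such ties are unavoidable when $k<A$. In addition, the last investor to be persuaded has a strict incentive to stay. Her surplus is wasted unless it is passed on to a later round, and eventually there are no later rounds.

**Outline.** Section II discusses earlier work and Section III sets out the model. Section IV reduces disclosure policies to plans. Section V treats the uniform prior and Section VI gives the bounds for priors under which runs persist. Section VII concludes. Proofs are in Appendix A.

## II. Related Literature

The game is that of Chen, Goldstein, and Jiang (2010), as used by Anand et al. (2026), and the private signal remedy comes from Carlsson and van Damme (1993) and Morris and Shin (1998). Ruano and Rajan (2026) simulate runs by LLM depositors. Zhang and Sarkar (2026) measure the strategic depth of LLMs, and Kneeland (2016) studies coordination with limited depth under given information. Our results are theoretical and make no claim about the depth of any particular model.

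The closest work is Morris, Oyama, and Takahashi (2024). They characterize what information design can achieve in binary-action supermodular games when the worst equilibrium is played. Their sequential obedience condition, and their solution for convex potential games, give our unlimited-depth benchmark. Their general construction adds each player's rank to a random starting time, in the manner of Rubinstein (1989), and uses unboundedly many rounds. We borrow that device. Our Lemma 1 is a round-by-round version of sequential obedience and is also close to the ranking schemes of Halac, Lipnowski, and Rappoport (2021). Farhadi and Chli (2026) compute the unlimited-depth optimum for multi-agent systems.

Li, Song, and Zhao (2023) solve adversarial design in a regime-change game with a continuum of agents, and obtain the optimum as a limit of finite-signal problems. Payoffs there depend only on whether the regime survives. In a fund, every redemption matters, which makes every tie costly. Mathevet, Perego, and Taneva (2020) develop a belief-based approach to design in games that accommodates bounded reasoning. Aybas and Turkel (2019) study limited message sets with a single receiver.

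To our knowledge, neither the matching bounds in depth and number of players nor the doubly logarithmic law has been established before.

## III. Theoretical Framework

A fund has $N$ investors, of whom $A\ge2$ are active. Redeeming pays $1$. The fund's investment returns $R>1$ with probability $\theta$ and zero otherwise. Liquidation costs $\lambda>0$ per unit, and $A\le N/(1+\lambda)$. If $n$ other active investors stay, the expected gain from staying is

$$u(\theta,n)=\theta b_n-1,\qquad b_n=R\left(1-\lambda\frac{A-1-n}{N-A+1+n}\right),\qquad n=0,\dots,A-1. \tag{1}$$

The sequence $b_n$ is strictly increasing and concave, and $b_{A-1}=R$. Let $\bar b$ be its average and define

$$\underline\theta=1/R,\qquad \theta^*=1/\bar b,\qquad \overline\theta=1/b_0 .$$

The efficient benchmark is that all stay if $\theta>\underline\theta$ and all redeem if $\theta<\underline\theta$. Staying is dominant above $\overline\theta$. The global games threshold with vanishing noise is $\theta^*\in(\underline\theta,\overline\theta)$.

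The fundamental has prior $P$ on $[0,1]$. A *policy* is a commonly known joint distribution of $\theta$ and private messages $\omega_1,\dots,\omega_A$, with marginal $P$. Messages may be infinite in number, correlated, and asymmetric across investors.

Set $D_i^0=\emptyset$ and

$$D_i^\ell=\Big\{\omega_i:\ \mathbb E\big[u\big(\theta,\#\{j\ne i:\omega_j\in D_j^{\ell-1}\}\big)\mid\omega_i\big]>0\Big\}. \tag{2}$$

These sets increase with $\ell$. By complementarity, the least favorable belief is that everyone who may still redeem does so. Hence $D_i^\ell$ is exactly the set of messages at which redeeming is eliminated within $\ell$ rounds of strict dominance.

Let $n_\ell=\#\{i:\omega_i\in D_i^\ell\}$. The *fragility* of a policy at depth $k$ is the worst-case expected share of inefficient redemptions,

$$F=\mathbb E\big[(1-n_k/A)\,\mathbf 1\{\theta>\underline\theta\}\big].$$

Write $F_k$ for its infimum over policies. Define $F_\infty$ in the same way, using $n_\infty=\lim_\ell n_\ell$. A policy *implements the efficient benchmark at depth $k$* if, almost surely, every investor's only action surviving $k$ rounds is the efficient one.

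If $\overline\theta\ge1$, all the sets in (2) are empty and no policy helps. We therefore assume $\overline\theta<1$ throughout.

## IV. Disclosure Design

A *plan* of length $k$ is a joint distribution of $\theta\sim P$ and integers $0=n_0\le n_1\le\dots\le n_k\le A$. We say that $n_\ell-n_{\ell-1}$ investors receive *level* $\ell$. Their gain, per active investor, is

$$g_\ell=\frac{n_\ell-n_{\ell-1}}{A}\,u(\theta,n_{\ell-1}),$$

with $g_\ell=0$ if nobody receives level $\ell$.

**Lemma 1:** *(a) The plan induced by any policy satisfies $\mathbb E g_\ell\ge0$ for every $\ell$.*

*(b) If a plan of length $k$ satisfies $\mathbb Eg_\ell>0$ for all $\ell\le k$, there is a symmetric policy with $k+1$ messages under which at least $n_k$ investors stay at depth $k$.*

The policy in (b) tells each investor only her own level, or $\infty$ if she has none. The constraints hold on average over states, so strong fundamentals can subsidize weak ones. However, a surplus at one level cannot cover a deficit at another. This is why depth matters.

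## V. Baseline Results: Attaining Efficiency

This section assumes that $P$ is uniform, as in Anand et al. (2026).

### A. The calibrated fund

Their parameters are $N=50$, $A=30$, $R=2$, and $\lambda=1/4$. Equation (1) then gives $\underline\theta=1/2$, $\theta^*\approx0.572$, and $\overline\theta=42/55\approx0.764$. (We compute these from the model's formulas. Some values reported in their text differ slightly.) With vanishing additive noise and unlimited reasoning, fragility is $\theta^*-\underline\theta\approx0.072$.

**Proposition 1:** *In this calibration, the following policy implements the efficient benchmark at depth two.*

- *If $\theta\le1/2$, everyone is told "red".*
- *If $1/2<\theta\le3/4$, fifteen randomly chosen investors are told "green" and the others "amber".*
- *If $\theta>3/4$, everyone is told "green".*

*No policy implements the benchmark at depth one, and no public policy does so at any depth.*

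Green makes staying dominant. An amber investor knows that fifteen others have seen green, and that is enough for her to stay.

### B. Illiquid funds

Let $d=1-\overline\theta$, and let $k^*$ be the least depth at which some policy implements the efficient benchmark. In the calibrated fund, $d$ falls to zero as $\lambda$ rises to $21/58$.

**Proposition 2:** *Suppose $P$ is uniform and $d>0$. Then*

$$\log_2\log_2(2/d)-C'\ \le\ k^*\ \le\ \log_2\log_2(2/d)+C,$$

*where $C$ depends only on $R$, and $C'$ depends only on $R$ and $A/N$.*

Near $\theta=1$, staying is almost dominant. Persuading the first investors in the top $z$ states therefore costs only about $z^2$, while those who follow them generate a surplus of order $z$. Each round can thus take the square root of the mass of states reached. No policy can do essentially better.

## VI. The Limits of Informational Treatments

Efficiency is attainable above because, under the uniform prior, $\mathbb E[\theta\mid\theta>\underline\theta]>\theta^*$. We now study priors for which this inequality is reversed. An example in the calibrated fund is the uniform distribution on $[0.5,0.6]$ mixed with a small uniform component on $[0,1]$.

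**Assumption 1:** *For some $\zeta\in(0,1)$:*

1. *$P$ has a density between $\zeta$ and $1/\zeta$ on $[0,1]$;*
2. *$R\le1/\zeta$, $\ \overline\theta\le1-\zeta$, and $\zeta/A\le b_{n+1}-b_n\le1/(\zeta A)$ for all $n$;*
3. *$\mathbb E[\theta\mid\theta>t]=\theta^*$ for some $t\ge\underline\theta+\zeta$.*

The bounds on increments hold with a single $\zeta$ when the fund is scaled up at fixed $R$, $\lambda$, and $A/N$. Since $\underline\theta<t<\theta^*$, there is a unique $\kappa>0$ such that

$$\sum_{n=0}^{A-1}e^{\kappa n/A}\,(t\,b_n-1)=0. \tag{3}$$

**Proposition 3:** *Under Assumption 1, $F_\infty=P(\underline\theta<\theta\le t)$. There are constants $0<c<C$, depending only on $\zeta$, such that $c\le\kappa\le C$ and, for every $k\ge1$,*

$$c\,\frac{e^{-\kappa k/A}}{\min\{k,A\}}\ \le\ F_k-F_\infty\ \le\ C\,\frac{e^{-\kappa k/A}}{\min\{k,A\}}. \tag{4}$$

The formula for $F_\infty$ is the solution of Morris, Oyama, and Takahashi (2024), specialized to this game. The new statement is (4).

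To read (3), consider marginal funds, with $\theta\approx t$, in which one investor is persuaded per round. In any round, investors late in their fund's sequence subsidize investors early in the sequence of funds that started later. The subsidy balances when the mass of funds starting shrinks by the factor $e^{-\kappa/A}$ per round. Faster shrinkage wastes surplus. Slower shrinkage leaves more funds unfinished at round $k$.

The bound also limits short message menus, however deeply investors reason.

**Corollary 1:** *Under Assumption 1, suppose investors have unlimited depth, and the policy must be symmetric across investors and use at most $k\ge2$ messages. Then the infimum of fragility, minus $F_\infty$, satisfies (4), with constants depending only on $\zeta$.*

## VII. Conclusions

In the economy of Anand et al. (2026), better disclosure removes all inefficient runs at a very small depth of reasoning. Proposition 1 gives a three-message prompt that could be tested directly on LLM investors. Under the priors of Section VI, the picture changes. Large funds then approach the unlimited-depth optimum only at rate $1/k$ until depth is comparable to the number of investors.

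These conclusions assume that the regulator can commit and that investors understand the policy. They do not address Q-learning investors, and they leave open the borderline case $t=\underline\theta$ and the optimal constants in (4).

## Appendix A

### Proof of Lemma 1

(a) On the event $\omega_i\in D_i^\ell\setminus D_i^{\ell-1}$, the count in (2) equals $n_{\ell-1}$. Integrating (2) over this event and summing over $i$ gives $A\,\mathbb Eg_\ell\ge0$.

(b) Draw the plan, and independently rank the investors uniformly at random. Send message $\ell$ to ranks in $(n_{\ell-1},n_\ell]$ and message $\infty$ to the rest. Then

$$\mathbb E[u(\theta,n_{\ell-1})\mid\omega_i=\ell]=\mathbb Eg_\ell/\Pr(\omega_i=\ell)>0 .$$

Since $u$ increases in $n$, induction shows that messages $1,\dots,\ell$ belong to $D_i^\ell$. □

### Proof of Proposition 1

Here $b_0=55/42$ and $b_{15}=65/36$. The posterior means after red, green, and amber are $1/4$, $19/24$, and $5/8$. Red makes redeeming dominant, since $R/4<1$. Green makes staying dominant, since $\frac{19}{24}b_0=\frac{1045}{1008}>1$. Amber belongs to $D_i^2$, since $\frac58b_{15}=\frac{325}{288}>1$.

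Efficiency at depth one would require $n_1=A\,\mathbf 1\{\theta>1/2\}$. Then $\mathbb Eg_1=\frac12(\frac34b_0-1)<0$, contradicting Lemma 1.

Under a public policy, a message outside $D_i^1$ is commonly known to be outside every $D_j^1$. Hence $D_i^\ell=D_i^1$ for all $\ell$, and greater depth does not help. □

### Proof of Proposition 2

*Step 1: the lower bound.* From (1),

$$b_1-b_0=\frac{(R-b_0)N}{(A-1)(N-A+2)}\le\frac KA,\qquad K=\frac{2RN}{N-A}.$$

Concavity gives $b_n\le b_0+Kn/A$, and therefore

$$u(\theta,n)\le b_0\big(d-(1-\theta)\big)+Kn/A .$$

Fix a policy and put $y_\ell=\mathbb En_\ell/A$. The variable $X=(n_{\ell+1}-n_\ell)/A$ lies in $[0,1]$ and has mean $z=y_{\ell+1}-y_\ell$. Among such variables, $\mathbb E[X(1-\theta)]$ is minimized by the indicator of $\theta>1-z$, so it is at least $z^2/2$. By Lemma 1,

$$0\le\mathbb Eg_{\ell+1}\le b_0(dz-z^2/2)+Ky_\ell .$$

Since $b_0>1$, this implies $z\le2d+\sqrt{2Ky_\ell}$.

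Set $\hat y_\ell=\max\{y_\ell,d^2\}$ and $\Lambda=3+\sqrt{2K}$. Then $\hat y_{\ell+1}\le\Lambda\sqrt{\hat y_\ell}$ and $\hat y_0=d^2$, so

$$y_k\le\Lambda^2(d/2)^{2^{1-k}} .$$

Efficiency requires $y_k\ge1-1/R$. Hence $2^{1-k}\log_2(2/d)\le\log_2\big(\Lambda^2R/(R-1)\big)$, which gives the lower bound.

*Step 2: constants for the upper bound.* Let $a=\lceil A/2\rceil$, so that $A-a\ge A/3$. By concavity and $b_0>1$, both $b_a$ and $\bar b$ exceed $(1+R)/2$. Also

$$\frac{1+\underline\theta}{2}\cdot\frac{1+R}{2}=\frac{(1+R)^2}{4R}>1 .$$

Put $\beta=(R-1)/12$ and $c_0=\min\{1,\beta/3\}$. We can choose $\bar z\in(0,c_0/2]$ and an integer $w$, depending only on $R$, such that

$$(1-2\bar z)\frac{1+R}{2}-1\ge3\beta,\qquad \frac{1+\underline\theta-2\bar z}{2}\left(\frac{1+R}{2}-\frac Rw\right)>1. \tag{A1}$$

The first inequality implies $1-2\bar z>\underline\theta$.

*Step 3: the top states.* Let $J=1+\lceil\log_2\log_2(2/d)\rceil$. Define $z_J=\bar z$ and $z_j=z_{j+1}^2/c_0$ for $j<J$. Then $z_j\le z_{j+1}/2$ and $z_1\le2^{-2^{J-1}}\le d/2$.

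Cut consecutive blocks of states of lengths $z_1,\dots,z_J$, going down from $\theta=1$. Block $j$ lies above $1-2z_j$. In block $j$, give level $j$ to $a$ investors. Give the others level $j+1$ if $j<J$. If $j=J$, give them a common level drawn uniformly from $J+1,\dots,J+w$.

Block 1 lies above $\overline\theta$, so $\mathbb Eg_1>0$. By (A1), the second group in block $j$ has expected gain at least $\beta z_j$. The first group in block $j+1$ has expected gain at least $-2z_{j+1}^2=-2c_0z_j$. Thus $\mathbb Eg_\ell>0$ for all $\ell\le J$. In addition, each of the next $w$ levels receives at least $\beta\bar z/w$ from block $J$.

*Step 4: the remaining states above $\underline\theta$.* These have mass $p\le1$ and mean $\theta_0\ge(1+\underline\theta-2\bar z)/2$. Let $m_i=\lfloor iA/w\rfloor$. Split the investors into groups $i=0,\dots,w-1$ of sizes $m_{i+1}-m_i$, and put

$$v_i=\frac{m_{i+1}-m_i}{A}\,u(\theta_0,m_i).$$

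Each group has fewer than $A/w+1$ members. Replacing $b_m$ by $b_{m_i}$ for $m_i\le m<m_{i+1}$ therefore lowers the average of the $b_m$ by at most $R/w$. So $\sum_iv_i>0$, by (A1). Since $u$ increases in $n$ and the last group is nonempty, every sum $v_i+\dots+v_{w-1}$ is also positive.

Fix an integer $Q>\max\{w,\,w/(\beta\bar z)\}$. Draw $S$ uniformly from $1,\dots,Q$, independently of $\theta$, and give group $i$ level $J+S+i$. These states contribute

$$\frac pQ\sum_{i:\ 1\le j-i\le Q}v_i$$

to level $J+j$. For $j\le w$ the contribution is at least $-1/Q$, and block $J$ more than covers it. For $w<j\le Q+w-1$ it is a positive multiple of one of the sums above.

Lemma 1(b) now applies with $k=J+Q+w-1$. Everyone stays when $\theta>\underline\theta$. Message $\infty$ is sent exactly when $\theta\le\underline\theta$, and it makes redeeming dominant. □

### Proof of Proposition 3

Throughout, $c$ and $C$ denote positive constants that depend only on $\zeta$ and may change from line to line. We write $r=e^{\kappa/A}$ and $F^*=P(\underline\theta<\theta\le t)$. We use Chebyshev's association inequality: under any positive weights, two nondecreasing sequences have nonnegative covariance.

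*Step 1: preliminary bounds.* Let $H=\{\theta>\theta_1\}$, where $\theta_1=(1+\overline\theta)/2$. Then $P(H)\ge\zeta^2/2$. On $H$, both $u(\theta,0)$ and $\theta-\theta^*$ are at least $\zeta/2$. Moreover,

$$\theta^*-t=\mathbb E[\theta-t\mid\theta>t]\ge\zeta^3/2 .$$

Hence $\sigma:=1-t\bar b$ lies in $[c,1]$.

For $y\ge0$, let $B(y)$ be the mean of $b_m$ under weights proportional to $e^{ym/A}$. Then $B(0)=\bar b$, and (3) says that $B(\kappa)=1/t$. The derivative $B'(y)$ is the covariance of $m/A$ and $b_m$ under these weights. The variance of $m/A$ lies between $e^{-y}/16$ and $1$, so Assumption 1 gives

$$\zeta e^{-y}/16\le B'(y)\le1/\zeta. \tag{A2}$$

The variable $A-1-m$ is a truncated geometric variable with mean at most $1/(e^{y/A}-1)\le A/y$. Thus $R-B(y)\le1/(\zeta y)$. Since $1/t-\bar b\ge c$ and $R-1/t\ge\zeta$, we obtain $c\le\kappa\le C$.

*Step 2: an accounting identity.* Fix a policy and a realization of its plan. Put $n=n_k$ and $x=n/A$. Number the persuaded investors $m=0,\dots,n-1$ in order, with levels $\ell(m)=\min\{\ell:n_\ell>m\}$. Define the losses from ties and from incomplete persuasion by

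$$T=\frac\theta A\sum_{m<n}\big(b_m-b_{n_{\ell(m)-1}}\big),\qquad V=\theta x\bar b-\frac\theta A\sum_{m<n}b_m .$$

Then $\sum_\ell g_\ell=x(\theta\bar b-1)-T-V$. With $j_\ell=n_\ell-n_{\ell-1}$, the lower bound on increments gives

$$T\ge\frac{\theta\zeta}{2A^2}\sum_\ell j_\ell(j_\ell-1),\qquad V\ge\frac{\theta\zeta}{2}\,x(1-x). \tag{A3}$$

For the second inequality, note that when $0<n<A$, $V$ equals $\theta x(1-x)$ times the difference between the averages of $b_m$ over $m\ge n$ and over $m<n$. The corresponding average indices differ by $A/2$.

Define

$$\Delta=\bar b\big[(\theta-t)^+-x(\theta-t)\big]+T+V .$$

All three terms are nonnegative, and $\Delta+\sum_\ell g_\ell=\bar b(\theta-t)^+-\sigma x$. By the definition of $t$, $\mathbb E[\bar b(\theta-t)^+]=\sigma P(\theta>t)$. The fragility $F$ of the policy therefore satisfies

$$\sigma(F-F^*)=\mathbb E\Big[\Delta+\sum_\ell g_\ell;\ \theta>\underline\theta\Big].$$

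We have $g_\ell\le0$ when $\theta\le\underline\theta$, so Lemma 1 gives $\mathbb E[g_\ell;\theta>\underline\theta]\ge0$. Hence, for any constants $\mu_\ell\in[0,1]$,

$$\sigma(F-F^*)\ge\mathbb E\Big[\Delta+\sum_\ell\mu_\ell g_\ell;\ \theta>\underline\theta\Big]. \tag{A4}$$

This also holds for $k=\infty$, since at most $A$ of the $g_\ell$ are nonzero. Taking $\mu_\ell=0$ shows that $F_\infty\ge F^*$.

*Step 3: the lower bound for $k\le A/4$.* Take $\mu_\ell=0$ and consider $\theta\in H$. If $x<1/2$, the first term of $\Delta$ is at least $\zeta/4$. If $x\ge1/2$, then (A3) and Cauchy–Schwarz give

$$T\ge\frac{\theta\zeta}{2}\,x\left(\frac xk-\frac1A\right)\ge\frac{\theta\zeta}{16k}.$$

By (A4), $F-F^*\ge c/k\ge c\,r^{-k}/k$.

*Step 4: the lower bound for $k>A/4$.* We claim that there is $C_1\ge1$, depending only on $\zeta$, such that every realization with $\theta>\underline\theta$ satisfies

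$$\sum_{\ell\le k}r^{\ell-k}g_\ell\ge-C_1A\,\Delta. \tag{A5}$$

Recall that $\underline\theta\ge\zeta$. The case $n=0$ is immediate. If $0<n<A$, the left side is at least $-1$, while (A3) gives $\Delta\ge\zeta^2/(4A)$.

Now let $n=A$. The left side of (A5) is at least

$$\frac1A\sum_mr^{\ell(m)-k}u(\theta,m)-T. \tag{A6}$$

Call $m\ge1$ *tied* if $\ell(m)=\ell(m-1)$, and let $p$ be the number of tied indices. Each tied index contributes at least $\theta\zeta/A^2$ to $T$, so $p\le CA^2T$.

Let $\ell'(m)$ be $\ell(m)$ minus the number of tied indices greater than $m$. Then $\ell'$ is strictly increasing, and

$$0\le r^{\ell(m)-k}-r^{\ell'(m)-k}\le p\log r=\kappa p/A\le CAT .$$

Since $|u|\le R$, replacing $\ell$ by $\ell'$ in (A6) changes it by at most $CAT$. Next,

$$u(\theta,m)\ge u(t,m)-R(t-\theta)^+,$$

and $(t-\theta)^+\le\Delta$ because $x=1$. It remains to show that $\sum_mr^{\ell'(m)}u(t,m)\ge0$. Under the weights $r^m$, the increasing sequence $u(t,m)$ has mean zero by (3), and $r^{\ell'(m)-m}$ is nondecreasing. Chebyshev's inequality completes the proof of (A5).

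Take $\mu_\ell=r^{\ell-k}/(C_1A)$ in (A4). By (A5), the integrand is nonnegative. On $H$ every $g_\ell$ is nonnegative, so the integrand is at least

$$\frac\zeta2(1-x)+\frac{r^{-k}}{C_1A}\cdot\frac\zeta2\,x\ \ge\ \frac{\zeta\,r^{-k}}{2C_1A}.$$

Thus $F-F^*\ge c\,r^{-k}/A$. Since $\min\{k,A\}\ge A/4$, this is the required bound.

For the upper bound, Steps 5 and 6 construct a schedule in continuous time. In every state $\theta>t$, investor $m=0,\dots,A-1$ is persuaded at a time $\tau_m$, with $\tau_{m+1}-\tau_m\ge1/A$. Gains and losses will cancel on every time interval. Steps 7 and 8 compress the schedule into $k$ levels.

*Step 5: scheduling the weak states.* Let $L=\{t<\theta\le\theta_1\}$, and let $\theta_L$ and $\theta_H$ be the conditional means on $L$ and $H$. By the definition of $t$,

$$P(L)(\theta_L\bar b-1)+P(H)(\theta_H\bar b-1)=0. \tag{A7}$$

It follows that $\theta_L\le\theta^*-c$. Also $P(L)\ge\zeta^2/2$. We can therefore choose $\xi>0$, depending only on $\zeta$, such that the conditional mean $\theta_M$ on $M=(t+\xi,\theta_1]$ is at most $\theta^*-c$.

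For constants $\kappa_0$ and $D$ to be chosen, define on $s\ge0$

$$\rho(s)=\max\{\kappa_0,\ \kappa-De^{-\kappa_0s}\},\qquad f(s)=f(0)\exp\Big(-\int_0^s\rho\Big),$$

normalized so that $\int_0^\infty f=P(L)$. Put $f(s)=0$ for $s<0$.

Assign to states in $L$ a starting time $S$ with density $f/P(L)$. States in $M$ take the earliest times, in an order independent of $\theta$. States in $(t,t+\xi]$ take the remaining times, in decreasing order of $\theta$. On $L$, set $\tau_m=S+m/A$.

The function $\vartheta(s)=\mathbb E[\theta\mid L,S=s]$ is nonincreasing and at most $\theta_M$. It satisfies

$$\vartheta(s)-t\le C\int_s^\infty f\le Ce^{-\kappa_0s}, \tag{A8}$$

with $C$ independent of $\kappa_0$ and $D$. Indeed, the remaining mass $\int_s^\infty f$ is at least $\zeta\xi$ during the first phase and at least $\zeta(\vartheta(s)-t)$ during the second. The last inequality in (A8) uses $\rho\ge\kappa_0$.

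Using (A2), choose $\kappa_0\le\min\{1,\kappa\}$, depending only on $\zeta$, so small that

$$\theta_MB(\kappa_0)\le1\qquad\text{and}\qquad 2\kappa_0\le\zeta P(H)/2 .$$

Write $s^-=\max\{s-1,0\}$. We then choose $D\ge e\kappa$ so large that

$$\vartheta(s^-)\,B(\rho(s))\le1\qquad\text{for all }s\ge0. \tag{A9}$$

Where $\rho(s)=\kappa_0$, this holds by the choice of $\kappa_0$. Elsewhere, (A2) gives $B(\rho(s))\le1/t-cDe^{-\kappa_0s}$. With (A8), the product is then at most $1+(C-cD)e^{-\kappa_0s}$. So a constant $D$ depending only on $\zeta$ suffices.

Since $D\ge e\kappa$, we have $\rho=\kappa_0$ on $[0,1/\kappa_0]$, which gives $f(0)\le2\kappa_0$. Also $\int_0^\infty(\kappa-\rho)\le D/\kappa_0$. Hence

$$f(s)\le\min\{2\kappa_0,\ Ce^{-\kappa s}\}. \tag{A10}$$

The expected flow of gains from $L$ at time $s$ is

$$\gamma(s)=\frac1A\sum_{m:\ m/A\le s}f(s-m/A)\,u\big(\vartheta(s-m/A),m\big).$$

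We claim that

$$-f(s^-)\le\gamma(s)\le0. \tag{A11}$$

The first inequality holds because $u\ge-1$ and $f$ decreases on $[0,\infty)$. For the second, replace each $\vartheta(s-m/A)$ by $\vartheta(s^-)$, which can only increase the sum. Under the weights $e^{\rho(s)m/A}$, the increasing sequence $u(\vartheta(s^-),m)$ has nonpositive mean, by (A9). Because $\rho$ is nondecreasing, the nonnegative sequence $f(s-m/A)e^{-\rho(s)m/A}$ is nonincreasing in $m$. Chebyshev's inequality gives $\gamma(s)\le0$.

*Step 6: scheduling the strong states.* For $y\in[0,1]$, put

$$\Psi(y)=P(H)\int_0^yu(\theta_H,\lfloor Az\rfloor)\,dz .$$

The slope of $\Psi$ is at least $2\kappa_0$. By (A7), $\Psi(1)=-\int_0^\infty\gamma$. Define

$$h(s)=\Psi^{-1}\Big(-\int_0^s\gamma\Big).$$

By (A10) and (A11), $h$ rises from $0$ toward $1$ and is Lipschitz, with $0\le h'(s)\le\min\{1,Ce^{-\kappa s}\}$ almost everywhere.

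On $H$, draw $U$ uniformly from $(0,1)$, independently of $\theta$, and let $\tau_m$ be the first time that $h$ reaches $(m+U)/A$. These times are finite. They are at least $1/A$ apart because $h'\le1$. Conditional on $H$, the expected share persuaded by time $s$ is $h(s)$. The expected gain from $H$ by that time is $\Psi(h(s))=-\int_0^s\gamma$.

Combining $L$ and $H$, every time interval $I$ satisfies

$$\frac1A\sum_m\mathbb E\big[u(\theta,m);\ \theta>t,\ \tau_m\in I\big]=0, \tag{A12}$$

$$\frac1A\sum_m\Pr(\theta>t,\ \tau_m\in I)\le C\int_Ie^{-\kappa s}\,ds. \tag{A13}$$

*Step 7: compression into $k$ levels.* Let $q=\min\{k,A\}$. Define a grid by

$$s_\ell=\frac\ell A\quad(0\le\ell\le k-q),\qquad s_{k-i}=\frac{k-q}{A}+\frac2\kappa\log\frac qi\quad(0\le i\le q),$$

so that $s_k=\infty$. When $\theta>t$, give investor $m$ level $\ell$ if $\tau_m\in I_\ell=(s_{\ell-1},s_\ell]$. When $\theta\le t$, assign no levels. In this plan, $n_k=A$ exactly when $\theta>t$.

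By (A12), $\mathbb Eg_\ell=-e_\ell$, where $e_\ell$ is the expected loss from ties at level $\ell$. The upper bound on increments gives

$$0\le e_\ell\le\frac{\mathbb E[j_\ell(j_\ell-1)]}{2\zeta A^2}.$$

For $\ell\le k-q$, the interval $I_\ell$ contains at most one $\tau_m$, so $e_\ell=0$.

For $\ell=k-i+1$ with $1\le i\le q$, the spacing of the $\tau_m$ gives

$$\frac{j_\ell-1}{A}\le\min\{|I_\ell|,1\}\le\frac Ci .$$

By (A13),

$$\frac{\mathbb Ej_\ell}{A}\le C\int_{I_\ell}e^{-\kappa s}ds\le C\,r^{-(k-q)}\,\frac{2i-1}{q^2}.$$

Hence $e_\ell\le Cr^{-(k-q)}/q^2$ at each of these $q$ levels. Since $r^q\le e^\kappa$, there is a constant $C_2$, depending only on $\zeta$, such that

$$\sum_\ell e_\ell\le\varepsilon:=C_2\,r^{-k}/q .$$

*Step 8: restoring strict incentives.* Choose probabilities $\pi_\ell>e_\ell/(2\varepsilon)$, for $\ell=1,\dots,k$, that sum to one. Put $\delta=4\varepsilon/(\zeta P(H))$. If $\delta\ge1$, then $F_k-F^*\le\delta$ trivially.

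Otherwise, with probability $\delta$ and independently of everything else, replace the plan by the following one. On $H$, all investors receive a common level drawn from $\pi$. Off $H$, nobody receives a level. The resulting plan satisfies

$$\mathbb Eg_\ell\ge-e_\ell+\delta\,\pi_\ell\,P(H)\,\zeta/2=-e_\ell+2\varepsilon\pi_\ell>0$$

at every level. Lemma 1(b) gives

$$F_k\le F^*+\delta\le F^*+Cr^{-k}/q .$$

Finally, $F^*\le F_\infty\le F_k$ for every $k$. Letting $k\to\infty$ gives $F_\infty=F^*$, and (4) follows from Steps 3, 4, and 8. □

### Proof of Corollary 1

Under a symmetric policy, the set $D_i^\ell$ is the same for all investors. With at most $k$ messages, this increasing sequence of sets is constant from round $k$ onward. Fragility at unlimited depth is therefore at least $F_k$.

Conversely, the policy constructed for depth $k-1$ is symmetric and uses at most $k$ messages, and further reasoning cannot raise its fragility. Replacing $k$ by $k-1$ changes the upper bound in (4) by a factor of at most $2e^\kappa$. □
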